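# Fast-Triggering Limits of Multi-Agent Systems with Quantized Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-integrator agents that sample their relative states, rounded to the nearest quantization level, and we determine the limits of their trajectories as triggering becomes fast. Centralized triggering gives Filippov solutions. For distributed triggering with arbitrary schedules, the limits are exactly the solutions of a larger differential inclusion. Among independent renewal clocks with a common finite-mean law, scaled by the in-degrees, only Poisson clocks recover Filippov solutions on every weighted digraph. On connected, unweighted, undirected graphs with $n$ agents, sufficiently fast distributed triggering has worst-case asymptotic disagreement $(1+o(1))n^3/108$ quantization steps, against at most $(n-1)/2$ for centralized triggering.

## I. INTRODUCTION

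Agents that coordinate through digital sensors see their neighbors with finite precision and at discrete times. The first limitation makes the feedback discontinuous, and it is usually handled with generalized solutions, such as those of Filippov [2]. For instance, [3] treats quantized relative measurements, and [4], [5] treat quantized communication.

The second limitation is the subject of event-triggered and self-triggered control. Yi, Wei and Johansson [1] combined the two in four settings: quantized communication or sensing, with centralized or distributed triggering. Their rules let triggering intervals be chosen freely in windows set by the in-degrees, and they give unique trajectories without generalized solutions. For distributed sensing, [1] states convergence to a consensus set whose size is not computed. Sufficient conditions for consensus are also known for edge-synchronized polling [6], asynchronous logarithmic quantization [7], and self-triggered zooming quantizers [8].

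It is natural to ask whether the two descriptions agree. *Do the trajectories of [1] approach Filippov solutions as the agents trigger faster?* In three of the four settings, a standard argument shows that every limit is a Filippov solution. The fourth, distributed triggering with quantized sensing, is different. The two ends of a link measure the same difference at different times, and near a quantization threshold they can keep obtaining different answers.

We prove three results for this setting, with the nearest-level quantizer.

1. On every digraph with positive in-degrees, the fast-triggering limits over all schedules are exactly the solutions of the inclusion in which the Filippov set is replaced by the smallest box containing it.
2. Suppose that the intervals, multiplied by the in-degrees, are independent with a common finite-mean law. Filippov solutions are then recovered on all digraphs if and only if the law is exponential. The uniform law simulated in [1] fails even on a weighted undirected path of three agents.
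3. On connected, unweighted, undirected graphs, distributed triggering can sustain a disagreement of order $n^3$ forever, however fast it is. For sufficiently fast triggering, the sharp leading constant over all schedules is $1/108$.

The box is a classical outer bound for the Filippov set [9]. It corresponds to regularizing each discontinuous element separately, as in the Aizerman–Pyatnitskii definition discussed in [2]. It is also known that vanishing measurement errors generate all Krasovskii solutions [10], and that sliding motion can depend on the implementation [11]. Our first result shows that timing alone generates every solution of the box inclusion, with no added measurement error. The sufficiency half of the second result is a version of Wolff's principle that Poisson arrivals see time averages [12]. To our knowledge, its converse and the other two results are new.

Section II contains the preliminaries. Sections III and IV treat arbitrary and random schedules, Section V bounds the consensus set, Section VI gives examples, and Section VII concludes.

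## II. PRELIMINARIES

### A. Graphs and Triggering Rules

Consider $n\ge2$ agents with weights $a_{ij}\ge0$, $a_{ii}=0$, and in-degrees $l_{ii}=\sum_j a_{ij}>0$. Let $l_{\min}$ and $l_{\max}$ be the extreme in-degrees, and let $L$ be the Laplacian. The graph is *undirected* if $a_{ij}=a_{ji}$. Write $d(x)=\max_i x_i-\min_i x_i$.

The quantization step is our unit of length, so $\delta_u=1/2$ in the notation of [1]. The quantizer $q$ rounds to the nearest integer, with ties rounded toward zero. Apart from ties, it is the quantizer simulated in [1]. It is odd and nondecreasing, and $0\le q(a)\le2a$ for $a\ge0$. Put
$$f_i(x)=\sum_j a_{ij}\,q(x_j-x_i).$$
Agent $i$ triggers at times $0=t^i_0<t^i_1<\cdots\to\infty$ and obeys
$$\dot x_i(t)=u_i(t)=f_i(x(t^i_k)),\qquad t\in[t^i_k,t^i_{k+1}).\tag{1}$$

**Definition 1.** Let $0<\varepsilon\le1$ and $0\le\delta<1/2$. The triggering times form an *$(\varepsilon,\delta)$-schedule* if
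$$\varepsilon\delta<l_{ii}(t^i_{k+1}-t^i_k)<\varepsilon(1-\delta)\quad\text{for all }i,k.$$
An *$\varepsilon$-schedule* is an $(\varepsilon,0)$-schedule. A schedule is *centralized* if all agents have the same triggering times.

For $\varepsilon=1$ and $\delta>0$, this is the distributed rule of [1] with a common margin $\delta$. For smaller $\varepsilon$, such a schedule still obeys that rule, with margin $\varepsilon\delta$.

**Lemma 1.** Under an $\varepsilon$-schedule with $\varepsilon\le1/4$, all states remain in $[\min_i x_i(0),\max_i x_i(0)]$. Moreover, if $M=\limsup_t\max_i x_i(t)$, then some agent $i$ has $\liminf_t x_i(t)\ge M-1/4$. The symmetric statement holds for the minimum.

*Proof.* Suppose that all states are at most $M'$ when agent $i$ triggers, and let $g=M'-x_i$ at that time. Then $u_i\le l_{ii}q(g)$. Up to the next trigger of this agent,
$$M'-x_i(t)\ge g-q(g)/4\ge\min\{g,1/4\},\tag{2}$$
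because $q(g)=0$ for $g\le1/2$ and $q(g)\le2g$ otherwise. Induction over the triggering times of the network, together with symmetry, proves the first claim.

Now take $M'=M+1/8$, which eventually bounds all states. If the second claim fails, every agent has arbitrarily late triggers with $g\ge1/4$, since its state is affine between its triggers. By (2), all states eventually stay below $M-1/8$, a contradiction. ∎

### B. Differential Inclusions

A state is *regular* if $x_j-x_i\notin\mathbb Z+1/2$ whenever $a_{ij}>0$. Regular states form open cells on which $f$ is constant. The Filippov set $\mathcal F(x)$ is the convex hull of the values of $f$ on the cells whose closures contain $x$. A *Filippov solution* is an absolutely continuous curve with $\dot x\in\mathcal F(x)$ almost everywhere.

Using the one-sided limits of $q$, define
$$f_i^\pm(x)=\sum_j a_{ij}\,q\big((x_j-x_i)^\pm\big),\qquad \mathcal B(x)=\prod_i[f_i^-(x),f_i^+(x)].$$
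This is the smallest box containing $\mathcal F(x)$. Our second inclusion is
$$\dot x\in\mathcal B(x).\tag{3}$$

For any $x'$ and small $\eta>0$, the state $(1-\eta)x'$ is regular and has the same value of $f$ as $x'$. Hence
$$f(x')\in\mathcal F(x)\subseteq\mathcal B(x)\quad\text{for all }x'\text{ near }x.\tag{4}$$

**Lemma 2.** Let $\mathcal K$ be a set-valued map with closed convex values. Let $w^\nu\to w$ uniformly on $[0,H]$, with a common Lipschitz constant. Suppose that each $t$ has a neighborhood on which $\dot w^\nu\in\mathcal K(w(t))$ almost everywhere for all large $\nu$. Then $\dot w\in\mathcal K(w)$ almost everywhere.

*Proof.* The difference quotients of $w^\nu$ near $t$ lie in $\mathcal K(w(t))$. So do those of $w$, and so does $\dot w(t)$ when it exists. ∎

### C. Renewal Processes

Let $T>0$ be a random variable with mean one, and let $T_0,T_1,\dots$ be independent copies. Put
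$$U(t)=\sum_{j\ge0}\mathbb P(T_1+\dots+T_j\le t).$$
We use three standard facts [13]. First, $U(t)=O(1+t)$. Second, the first partial sum exceeding $t$ has mean $U(t)$, so $U(t)\ge\max\{1,t\}$. Third, if $T$ is nonarithmetic, the excess of that sum over $t$ converges in law, as $t\to\infty$, to a variable $R$ with density $\mathbb P(T>\cdot)$.

**Lemma 3.** If $\mathbb E\,U(rT)=1+r$ for almost every $r>0$, then $T$ is exponential.

*Proof.* Let $g(t)=U(t)-1-t$. Its negative part is at most $\min\{1,t\}$. Since $\mathbb E\,g(rT)=0$, we have $\mathbb E|g(rT)|\le2\min\{1,r\}$ for almost every $r$. For $0<s<1$, Tonelli's theorem gives
$$\mathbb E[T^s]\int_0^\infty|g(t)|t^{-s-1}dt=\int_0^\infty\mathbb E|g(rT)|r^{-s-1}dr<\infty.$$
Thus $G(s)=\int_0^\infty g(t)t^{-s-1}dt$ is analytic for $0<\operatorname{Re}s<1$. The same identity without absolute values gives $G=0$ on $(0,1)$, and hence on the strip.

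Uniqueness of the Mellin transform and right continuity give $U(t)=1+t$. Taking Laplace–Stieltjes transforms yields $1/(1-\mathbb Ee^{-sT})=1+1/s$. Therefore $\mathbb Ee^{-sT}=1/(1+s)$. ∎

## III. FAST TRIGGERING WITH ARBITRARY SCHEDULES

A *fast-triggering limit* is a uniform limit on $[0,H]$ of trajectories $x^\nu$ of (1) under $\varepsilon_\nu$-schedules with $\varepsilon_\nu\to0$. By Lemma 1 and the Arzelà–Ascoli theorem, any such sequence with bounded initial states has a convergent subsequence.

### A. Centralized Triggering

We record the standard case for comparison.

**Theorem 1.** Every fast-triggering limit of centralized schedules is a Filippov solution.

*Proof.* Let $x^\nu\to x$ and fix $t$. For times near $t$ and large $\nu$, the sample in use was taken near $x(t)$. By (4), the velocity lies in $\mathcal F(x(t))$. Apply Lemma 2. ∎

**Remark 1.** With quantized communication, the velocity is $-L\hat q$, where $\hat q_i$ is the last quantized state broadcast by agent $i$. Near time $t$, it lies in $-L\prod_i[q(x_i(t)^-),q(x_i(t)^+)]$, which is the Filippov set of $-Lq$. The same proof therefore covers quantized communication under both triggering rules.

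### B. Distributed Triggering

**Theorem 2.** A curve on $[0,H]$ is a fast-triggering limit if and only if it solves (3).

More precisely, let $x^*$ solve (3) in a cube $[-\varrho,\varrho]^n$, and let $x(0)$ be any regular state in that cube. For all $\varepsilon\le1/4$ and $0<\delta\le l_{\min}/(8l_{\max})$, there is an $(\varepsilon,\delta)$-schedule such that
$$\|x(t)-x^*(t)\|_\infty\le\|x(0)-x^*(0)\|_\infty+C(\varepsilon+\delta t),\qquad 0\le t\le H.\tag{5}$$
The constant $C$ depends only on the weighted graph and $\varrho$.

*Proof.* (a) *Necessity.* As in Theorem 1, all samples in use near time $t$ were taken near the limit state $x(t)$. By (4), each input lies in $[f_i^-(x(t)),f_i^+(x(t))]$. Lemma 2 gives (3).

(b) *The schedule.* Put $y=x-x^*$, $h=\varepsilon/(4l_{\max})$ and $\tau=2\varepsilon\delta/l_{\min}\le h$. We divide time into rounds and trigger only at regular states. All agents trigger at the start $p$ of a round.

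During the round, call agent $i$ *high* if $y_i(p)\ge0$ and *low* otherwise. Call it *wrong* at time $t$ if it is high and $u_i(t)>f_i(x(t))$, or low and $u_i(t)<f_i(x(t))$.

Let $s$ be the latest trigger in the network, and continue the trajectory with the current inputs. This is a line through a regular state, so it is regular except at finitely many times in any bounded interval. Let $J$ consist of the times in $[s+\tau,p+h-\tau]$ at which the state is regular and some agent is wrong.

- If $J\ne\emptyset$, choose $s'\in J$ with $s'<\inf J+\tau$. Let one wrong agent trigger at $s'$, and repeat.
- If $J=\emptyset$, start the next round at a time in $[p+h,p+h+\tau]$ at which the state is regular.

Every triggering interval has length in $[\tau,2h]$. We thus obtain an $(\varepsilon,\delta)$-schedule, which can be continued in any admissible way after the round containing $H$. By Lemma 1, the state remains in the cube.

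On the cube, let each $f_i$ take at most $K$ values, and let $|f_i^\pm|\le V$. Within a round, each trigger strictly lowers the input of a high agent or strictly raises that of a low agent. There are therefore at most $nK$ such triggers. The times in the round at which some agent is wrong have measure at most $(2nK+3)\tau$.

(c) *The error.* Let $e=\|y\|_\infty$, which is $2V$-Lipschitz. We claim that $\dot e\le0$ at almost every time at which $e>4Vh$ and no agent is wrong.

We may assume that $x(t)$ is regular, that $e$ and $y$ are differentiable at $t$, and that (3) holds for $x^*$ there. By symmetry, suppose that $e(t)=y_i(t)$. Then $\dot e(t)=\dot y_i(t)$. A round lasts at most $2h$, so $y_i(p)>0$ and agent $i$ is high.

Since $y_i(t)$ is maximal, $x_j-x_i\le x_j^*-x_i^*$ for every $j$. Regularity and monotonicity give $q(x_j-x_i)\le q((x_j^*-x_i^*)^-)$ whenever $a_{ij}>0$. Therefore
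$$u_i\le f_i(x)\le f_i^-(x^*)\le\dot x_i^*,$$
which proves the claim. It follows that
$$e(t)\le\max\{e(0),4Vh\}+2V(2nK+3)\tau\,(t/h+1).$$
Since $\tau/h=8\delta l_{\max}/l_{\min}$, this is (5). Regular states are dense, so letting $\varepsilon,\delta\to0$ and $x(0)\to x^*(0)$ completes the proof. ∎

**Remark 2.** The construction uses the trajectory, but its output is just a list of times permitted by the rule of [1]. If $x^*(0)$ is regular, the initial state need not be perturbed.

## IV. FAST TRIGGERING WITH RANDOM SCHEDULES

One might expect independent random timing to remove the effect. In this section,
$$t^i_{k+1}-t^i_k=\varepsilon T^i_k/l_{ii},$$
where the $T^i_k$ are independent copies of a positive variable $T$ with finite mean. By rescaling $\varepsilon$, we assume $\mathbb ET=1$.

For a given graph, initial state and horizon $H$, call the rule *consistent* if, as $\varepsilon\to0$, the uniform distance on $[0,H]$ from $x$ to the set of Filippov solutions with the same initial state tends to zero in probability.

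### A. Directed Graphs

**Theorem 3.** The rule is consistent for every digraph, initial state and horizon if and only if $T$ is exponential. For any other law, consistency fails on some strongly connected digraph with three agents, for a nonempty open set of initial states.

*Proof.* (a) *Exponential intervals.* (This part follows the martingale idea of [12].) With probability tending to one, $\varepsilon T^i_k<1/4$ for all intervals starting in $[0,H]$. On this event, Lemma 1 confines the trajectory to a fixed cube. We may therefore modify $f$ outside the cube and assume $|f_i|\le V$.

The input $u_i$ jumps to $f_i(x(t))$ at the points of a Poisson process of rate $\lambda_i=l_{ii}/\varepsilon$. Hence
$$\mu_i(t)=u_i(t)-u_i(0)-\lambda_i\int_0^t(f_i(x)-u_i)\,ds$$
is a martingale with $\mathbb E\mu_i(H)^2\le4V^2\lambda_iH$. For $w(t)=x(0)+\int_0^tf(x)\,ds$, Doob's inequality gives
$$\mathbb E\sup_{t\le H}\|x(t)-w(t)\|_\infty^2=O(\varepsilon).$$
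Any sequence of trajectories in the cube with $x-w\to0$ uniformly has a convergent subsequence. Its limit is a Filippov solution, by (4) and Lemma 2 applied to $w$. This proves consistency.

(b) *The test network.* Suppose that $T$ is not exponential. By Lemma 3, we can choose $r>0$ with
$$\mathbb E\,U(rT)\ne1+r,\qquad \mathbb P(T_1+\dots+T_j=rT_0)=0\quad(j\ge1),\tag{6}$$
since the second condition excludes only countably many $r$. For a large integer $m$, take the nonzero weights
$$a_{12}=1,\quad a_{21}=1+r,\quad a_{13}=(2+r)m+1,\quad a_{31}=1.$$
Put $z=x_2-x_1-m-1/2$. For $i=1,2$, let $s_i$ be the value of $\mathbf 1\{z>0\}$ at the latest trigger of agent $i$. As long as $|z|<1$ and $|x_1-x_3-1|<1/2$,
$$\dot z=1-s_1-(1+r)s_2,\qquad \dot x_2=-(1+r)(m+s_2).\tag{7}$$

Take $|x_1(0)-x_3(0)-1|<1/4$ and $z(0)=-\zeta H$, with $0<\zeta<1/2$. The velocities are bounded in this region. For small enough $H$, equation (7) therefore holds on $[0,H]$ under every schedule.

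The unique Filippov solution reaches $z=0$ at time $\zeta H$. It then slides, with both $s_i$ replaced by $1/(2+r)$. Consistency would thus imply that $\int_0^Hs_2\,dt\to(1-\zeta)H/(2+r)$ in probability.

Take $\varepsilon=l_{22}H/N$ with integer $N\to\infty$, and measure time and $z$ in units of $H/N$. Then $z(0)=-\zeta N$, and agent 2 triggers at $\sigma_k=T_0+\dots+T_{k-1}$. The intervals of agent 1 are distributed as $T/\kappa$, where $\kappa=l_{11}/l_{22}\to\infty$ as $m\to\infty$. We use the same clocks for all $N$ and continue the scalar equation for $z$ for all time.

Let $b_k=\mathbf 1\{z(\sigma_k)>0\}$. It is independent of $(T_k,T_{k+1},\dots)$. Since $\int_0^{\sigma_N}s_2\,dt=\sum_{k<N}b_kT_k$ and $\mathbb E|\sigma_N-N|=o(N)$, consistency would imply
$$\frac1N\sum_{k<N}\mathbb Eb_k\to\frac{1-\zeta}{2+r}.\tag{8}$$

(c) *The lag of agent 1 is negligible.* Call a time in $[0,\sigma_N]$ *bad* if $s_1\ne\mathbf 1\{z>0\}$, or if $z>0$ and $s_2=1$. Let $\Lambda$ be the measure of the times of the first kind.

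On each $[\sigma_k,\sigma_{k+1}]$, the function $z$ is monotone. Thus $\mathbf 1\{z>0\}$ changes at most $N$ times, and times of the first kind lie in at most $N$ intervals of agent 1. Separate these intervals according to whether their length exceeds $\kappa^{-1/2}$. The strong law gives, almost surely,
$$\limsup_N\Lambda/N\le\kappa^{-1/2}+\mathbb E\big[T;\,T>\kappa^{1/2}\big].$$

The function $\max\{z,0\}$ starts at zero and increases only at times of the first kind, at rate at most one. At times of the second kind it decreases at rate at least $r$. These times therefore have measure at most $\Lambda/r$. So the total bad measure $\beta$ satisfies
$$\limsup_N\beta/N\le\gamma\quad\text{almost surely},\tag{9}$$
where $\gamma=\gamma(\kappa)$ is deterministic, does not depend on $\zeta$, and tends to zero as $\kappa\to\infty$.

(d) *Cycle lengths.* For $k<N$ with $b_k=1$, let $k'$ be the next such index, or $N$ if there is none. Call $[\sigma_k,\sigma_{k'}]$ a *cycle*. Denote its length by $Z_k$ and its bad measure by $\beta_k$. The first cycle starts at the first $\sigma_k>\zeta N$, so
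$$\frac1N\sum_{\text{cycles}}Z_k\to1-\zeta\quad\text{almost surely}.\tag{10}$$

We compare $Z_k$ with
$$Y_k=\min\{\sigma_j:\sigma_j>\sigma_{k+1}+rT_k\}-\sigma_k.$$
The sequence $(Y_k)$ is stationary and ergodic, $Y_k$ is independent of $b_k$, and $\mathbb EY_k=1+\mathbb E\,U(rT)<\infty$.

Put $v=\max\{-z,0\}$, which vanishes at the start of a cycle. On $[\sigma_k,\sigma_{k+1}]$, we have $\dot v=r$ almost everywhere outside the bad set. On $[\sigma_{k+1},\sigma_{k'}]$, the function $z$ is nondecreasing. It is nonpositive on an initial piece of some length $\theta_k\ge0$ and positive afterwards. On that piece, $\dot v=-1$ almost everywhere outside the bad set. With $c=2+2r$, we obtain
$$|v(\sigma_{k'})-(rT_k-\theta_k)|\le c\beta_k,\qquad \sigma_{k'-1}\le\sigma_{k+1}+\theta_k\le\sigma_{k'}.\tag{11}$$
Since $v\ge0$, every cycle satisfies
$$Z_k\le(1+r)T_k+c\beta_k+T_{k'-1}.\tag{12}$$

For every cycle except the last, $v(\sigma_{k'})=0$. By (11), such a cycle has $Z_k=Y_k$ provided that $c\beta_k<\sqrt\gamma$ and no $\sigma_j$ lies within $\sqrt\gamma$ of $\sigma_{k+1}+rT_k$.

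By (9), the first condition fails for at most $(c\sqrt\gamma+o(1))N$ cycles. By (6), the probability that the second fails at a given index tends to zero with $\gamma$. The ergodic theorem now bounds the number of exceptional cycles, almost surely, by $(\alpha+o(1))N$, where $\alpha=\alpha(\kappa)\to0$.

For $X_k=T_k$ or $X_k=Y_k$, the sum of $X_k$ over any $(\alpha+o(1))N$ indices below $N$ is at most
$$\Big(\sqrt\alpha+\mathbb E\big[X_0;\,X_0>\alpha^{-1/2}\big]+o(1)\Big)N.$$
Together with (9), (10) and (12), this gives
$$\limsup_N\Big|\frac1N\sum_{k<N}b_kY_k-(1-\zeta)\Big|\le\gamma'(\kappa)\quad\text{almost surely},$$
where $\gamma'(\kappa)\to0$ is deterministic and independent of $\zeta$.

(e) *Conclusion.* These averages are uniformly integrable, being dominated by $N^{-1}\sum_{k<N}Y_k$. Taking expectations and using (8), we find
$$(1-\zeta)\left|\frac{1+\mathbb E\,U(rT)}{2+r}-1\right|\le\gamma'(\kappa).$$
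For large $m$, this contradicts (6) for every $\zeta\in(0,1/2)$. ∎

**Remark 3.** Zeno behavior is commonly excluded by imposing a positive lower bound on the intervals. By Theorem 3, no law with such a bound is consistent on all digraphs.

### B. Undirected Graphs

On undirected graphs, $\sum_if_i=0$, so Filippov solutions preserve the average. The next result applies in particular to uniformly distributed intervals.

**Theorem 4.** Let $T$ be nonarithmetic with values in $[t_l,t_u]$, where $0<t_l<t_u<\infty$. There are a weighted undirected path of three agents, a horizon $H$, a constant $c_0>0$ and a nonempty open set of initial states for which
$$\mathbb P\Big(\Big|\sum_i x_i(H)-\sum_i x_i(0)\Big|\ge c_0\Big)\to1\quad\text{as }\varepsilon\to0.$$

*Proof.* Let $R$ be as in Section II-C. Choose an integer $m$ such that $\kappa_0=2m+1\ge t_u/t_l$ and $\mathbb ER\,(1+1/\kappa_0)\ne1$. For small $c>0$, set $a_{12}=a_{21}=1$ and $a_{13}=a_{31}=2m+c$. Use the variables, initial states and rescaling of part (b) above, with $N$ now real. Then $\kappa=\kappa_0+c$ and
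$$\dot z=c-s_1-s_2,\qquad \frac{d}{dt}\sum_i x_i=s_1-s_2.$$

Start an *excursion* when $z$ crosses zero upward with $s_1=s_2=0$. Let $R_1,R_2$ be the times until the next triggers of the two agents. The first agent to trigger reads one, and $z$ returns to zero within a further time $ct_u/(1-c)$.

For small $c$, this time is shorter than every triggering interval. Each agent therefore reads one at most once, and both do so only if $|R_1-R_2|\le ct_u/(1-c)$. Both readings are zero again by time $3t_u$ after the start.

The next excursion starts $c^{-1}\int(s_1+s_2)\,dt$ after the present one. This length lies in $[t_l/(\kappa c),2t_u/c]$ and is determined by the history up to $3t_u$. Given that history, the clocks are independent renewal processes with delays at most $t_u$. As $c\to0$, the conditional law of the next pair $(\kappa R_1,R_2)$ thus converges, uniformly in the history, to that of two independent copies $(R,R')$ of $R$.

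The density of $R'$ equals one on $(0,t_l)$. Agent 2 therefore triggers first with limiting probability $p=\mathbb P(R'<R/\kappa_0)=\mathbb ER/\kappa_0$. The probability that both agents read one tends to zero. The conditional mean of $\int(s_1-s_2)\,dt$ over the next excursion consequently tends uniformly to
$$(1-p)/\kappa_0-p\ne0.$$

Fix $c$ so small that these conditional means have one sign and are bounded away from zero. The increments are bounded, and the number of excursions in $[\zeta N,N]$ is at least a fixed positive multiple of $N$. The strong law for martingale differences proves the claim after undoing the rescaling. ∎

## V. SIZE OF THE CONSENSUS SET

In this section the graph is connected and undirected, with $a_{ij}\in\{0,1\}$. We study the width $W=\limsup_{t\to\infty}d(x(t))$.

### A. Centralized Triggering

The usual quadratic Lyapunov argument gives a linear bound.

**Theorem 5.** Under a centralized $\varepsilon$-schedule with $\varepsilon\le1/4$, the agents stop in finite time and $W\le(n-1)/2$.

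*Proof.* At a trigger, let $Q=\sum_{\text{edges}}q(x_j-x_i)^2$. Then $x^\top f(x)\le-Q/2$ and $\|f(x)\|_2^2\le2l_{\max}Q$. Over the next interval, of length $\Delta$, the quantity $\|x\|_2^2$ decreases by at least $\Delta Q/2$. Since $Q$ is an integer and the intervals have infinite total length, eventually $Q=0$. All inputs then vanish, and neighbors differ by at most $1/2$. ∎

### B. Distributed Triggering

**Theorem 6.**

(i) Every $\varepsilon$-schedule with $\varepsilon\le1/4$ gives $W\le n^3/2$. If $\varepsilon\le n^{-4}/8$, then $W\le n^3/108+O(n^{5/2})$, with an absolute implied constant.

(ii) Fix $\delta\in(0,1/2)$. For each large $n$ there is a graph with the following property. For every $\varepsilon\in(0,1]$, some $(\varepsilon,\delta)$-schedule gives periodic trajectories, from a nonempty open set of initial states, with
$$d(x(t))\ge\Big(\max\Big\{\frac{1-2\delta}{108},\frac1{243}\Big\}-o(1)\Big)n^3\quad\text{for all }t.$$

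Consequently, for $\varepsilon\le n^{-4}/8$, the supremum of $W$ over graphs, initial states and $\varepsilon$-schedules is $(1+o(1))n^3/108$.

*Proof.* (a) *A first upper bound.* Put $M=\limsup_t\max_i x_i(t)$, $\underline x_i=\liminf_t x_i(t)$ and $D=M-\min_i\underline x_i\ge W$. Let $P_{ij}=a_{ij}/l_{ii}$. Over one interval of agent $i$, with $h_k=l_{ii}(t^i_{k+1}-t^i_k)$,
$$x_i(t^i_{k+1})\ge(1-h_k)x_i(t^i_k)+h_k\Big(\sum_jP_{ij}x_j(t^i_k)-\frac12\Big).$$
Since $\sum_kh_k=\infty$, it follows that $\underline x_i\ge\sum_jP_{ij}\underline x_j-1/2$.

Thus $\underline x_{X_k}-k/2$ is a supermartingale for the simple random walk $X_k$. Stop it at an agent with $\underline x_i\ge M-1/4$, which exists by Lemma 1. Expected hitting times are at most $2(n-1)$ times the number of edges [14], hence at most $n(n-1)^2$. Therefore
$$D+1\le\frac54+\frac{n(n-1)^2}2\le\frac{n^3}2.$$

(b) *The sharp upper bound.* Let $\varepsilon\le n^{-4}/8$. Eventually all speeds are at most $n(D+1)$, and every sample in use is at most $\varepsilon$ old. A difference has thus changed by at most $2n\varepsilon(D+1)\le1/8$ since it was sampled. The reading $\hat q_{ij}$ of $x_j-x_i$ held by agent $i$ satisfies
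$$|\hat q_{ij}-(x_j-x_i)|\le5/8.\tag{13}$$

The integer $\hat q_{ij}+\hat q_{ji}$ therefore lies in $\{-1,0,1\}$. It is nonzero only if $x_j-x_i$ is within $1/8$ of $\mathbb Z+1/2$. Three such edges cannot form a triangle, because the differences around a triangle sum to zero. By Mantel's theorem, a triangle-free graph on a set $S$ has at most $|S|^2/4$ edges.

Choose horizons tending to infinity along which the time averages of all states and readings converge, and denote the limits by $\bar x_i$ and $\bar q_{ij}$. Then
$$\phi(S):=\sum_{\text{edges }\{i,j\}\subseteq S}|\bar q_{ij}+\bar q_{ji}|\le|S|^2/4,\tag{14}$$
and each summand is at most one. Boundedness of the states gives $\sum_ja_{ij}\bar q_{ij}=0$ for every $i$. Lemma 1 gives $d(\bar x)\ge D-1/2$.

Order the agents by $\bar x_i$. Put $g_k=\bar x_{k+1}-\bar x_k$ and $S_k=\{1,\dots,k\}$, and let $c_k\ge1$ be the number of edges leaving $S_k$. Summing the balance equations over either side of this cut and using (13), we get
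$$c_k(g_k-5/8)\le\min\{\phi(S_k),\phi(S_k^c)\}.\tag{15}$$
By (14), cuts with $c_k>\sqrt n$ contribute $O(n^{5/2})$ to $\sum_kg_k$.

Suppose that $\ell$ cuts remain. They divide the agents into $\ell+1$ consecutive blocks, of sizes $n_j$, with at most $n^{3/2}$ edges between different blocks. On one side of each remaining cut, $\sum(n_j-1)\le(n-\ell)/2$. Apply (14) to the blocks on that side, and use $n_j^2/4\le(n_j-1)^2/4+n_j/2$. Then (15) gives
$$g_k\le(n-\ell)^2/16+O(n^{3/2}).$$
Hence
$$W\le\frac{\ell(n-\ell)^2}{16}+O(n^{5/2})\le\frac{n^3}{108}+O(n^{5/2}).$$

(c) *The lower bound.* We use a bipartite variant of the barbell graph familiar from random walk theory. Take integers $0<F<a\le2b$. Join each agent of a set $A$ of size $a$ to each agent of a set $B$ of size $b$. Join all of $B$ to the first vertex of a path with $n-2a-2b$ vertices. Attach a second copy of $A$ and $B$ at the other end.

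Choose a period $\Pi$ with $b\Pi\le1$, and put $\omega=\Pi F(a-F)/a\le1/2$. Place $A$ at $0$ and $B$ at $(1-\omega)/2$. Place the first path vertex at $F+1/2$, and space the path vertices $bF$ apart. Use the mirror image at the other end.

Agents in $A$ trigger at the multiples of $\Pi$. Agents in $B$ trigger at those times and also $\Pi(a-F)/a$ later. Path agents use any admissible times.

An agent in $B$ first reads $0$ from $A$ and $F$ from the path, and it rises to $(1+\omega)/2$. It then reads $-1$ from each agent of $A$, moves with velocity $F-a$, and returns to its initial state at time $\Pi$. Agents in $A$ sample only when $B$ is at its lowest point, so they always read zero. The readings of each path agent sum to zero. The other end behaves symmetrically.

The trajectory is therefore periodic, with
$$d(x(t))\ge(n-2a-2b-1)\,bF.$$
All sampled differences stay a fixed positive distance from the thresholds. A small change of the initial state thus leaves every input unchanged.

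It remains to choose the parameters. The intervals of $A$ and $B$, multiplied by the respective degrees, are
$$b\Pi,\qquad (a+1)\Pi(a-F)/a,\qquad (a+1)\Pi F/a.\tag{16}$$

- For any $\delta<1/2$, take $b=F=\lfloor n/9\rfloor$, $a=2b$ and $\Pi=\varepsilon/(2b)$. After division by $\varepsilon$, all three numbers in (16) tend to $1/2$. The width is $(1+o(1))n^3/243$.
- For $\delta<2/7$, take $a=b=\lfloor n/6\rfloor$, $F=\lfloor(1-2\delta)a\rfloor$ and $\Pi=2\varepsilon/(3b)$. The three ratios tend to $2/3$, $4\delta/3$ and $2(1-2\delta)/3$, all in $(\delta,1-\delta)$. The width is $(1-2\delta+o(1))n^3/108$.

For $\delta\ge2/7$, the maximum in (ii) equals $1/243$, so (ii) follows. Letting $\delta\to0$ gives the last assertion. ∎

**Remark 4.** The case $\varepsilon=1$ of (ii) is the rule of [1] itself. The constant $C_4$ in Theorem 4 of [1] must therefore grow at least as $(2/243-o(1))n^3$ in the worst case, for every fixed common margin, even on undirected graphs with unit weights.

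## VI. EXAMPLES

Two exactly solvable examples illustrate Theorem 2.

Consider a path of three agents with unit weights and $x(0)=(0,1/2,3/2)$. At this state,
$$\mathcal F=\{(s,1-s,-1):0\le s\le1\},\qquad \mathcal B=[0,1]^2\times\{-1\}.$$
In the Filippov solution, the first two agents move together at speed $1/2$. Under (3), they can move together at any speed $v\in[0,1]$ until $x_3-x_2=1/2$. The network can then rest at $(y,y+1/2,y+1)$, where $y=v/(2+2v)$. The Filippov solution has $y=1/6$, while fast-triggering limits attain every $y\in[0,1/4]$.

Next, consider a path of $n$ agents with unit weights and gaps $x_{k+1}-x_k=\min\{k,n-k\}-1/2$. Each end agent can read zero, and each interior agent can read the same distance on both sides. This state is thus an equilibrium of (3), with width $\lfloor n^2/4\rfloor-(n-1)/2$. Fast distributed triggering can keep a nearby regular state close to it for any prescribed time. Fast centralized triggering ends with width at most $(n-1)/2$.

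## VII. CONCLUSIONS

Under distributed triggering with quantized sensing, the effect of timing does not vanish with the sampling intervals. Arbitrary schedules generate exactly the solutions of the box inclusion (3). Among the renewal rules considered, only Poisson triggering recovers Filippov solutions on all digraphs. On connected, unweighted, undirected graphs, the worst-case consensus width under fast triggering is cubic in the number of agents.

Three questions remain open: the set of limits for a fixed margin $\delta>0$, whether undirected graphs alone single out the exponential law, and whether the constant $1/108$ persists for $\varepsilon$ independent of $n$.
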